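# Network-Independent Optimal Weights for Fastest Distributed Consensus on Branches Attached by a Bridge

Claude

*Autonomous unpublished manuscript*

*Abstract*—A branch is a connected graph attached to the rest of a network by a single link. For a few special branches, including perfect and complete $n$-ary trees, the symmetric weights giving fastest distributed consensus have been reported not to depend on the rest of the network. We determine exactly which branches behave in this way, allowing weights of either sign.

An exact decomposition at the link shows that optimal weights for any branch can be computed from the branch and one number, the optimal convergence factor of the whole network. One set of weights is optimal in all sufficiently slow networks if and only if it is convergent and reproduces a certain weight-free process. This process starts from a unit value at the root and repeatedly averages over the clusters formed by disagreeing links.

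A bipartite branch has nonnegative weights of this kind if and only if its distance layers have the normalized matching property. A tree has weights of this kind if and only if it is a complete $n$-ary tree. Finally, if $n\ge2$ and the rest of the network has at least seven times as many nodes as the branch, the perfect $n$-ary tree is a fastest branch among all graphs of its size whose degrees, counting the link, are at most $n+1$.

## I. INTRODUCTION

Distributed averaging lets the nodes of a network compute the mean of their data by exchanging values with their neighbors. Xiao and Boyd [1] showed that the symmetric weights giving the fastest convergence solve a semidefinite program, known as the fastest distributed consensus (FDC) problem. This program involves the entire topology, which the designer of one part of a network may not know.

Explicit solutions of this problem and of its Markov chain counterpart have mostly been found family by family, often with the help of symmetry [2, 3]. Jafarizadeh and Jamalipour [4] found that five types of branches (path, lollipop, semi-complete, ladder and palm) can be weighted without reference to the network they are attached to. Jafarizadeh [5] solved the FDC problem on perfect and complete $n$-ary trees and stated that these trees are branches of the same kind. Related formulas appear for petal networks [6] and for certain subgraphs in the fastest mixing Markov chain problem [7].

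These examples raise the question of which branches can be tuned once, independently of the network. We know of no earlier necessary condition.

This paper answers the question for arbitrary graphs attached by a bridge, with independence required over all sufficiently slow networks. Some such restriction is needed even for the trees of [5], and we find the exact range of networks in which the weights are optimal. The first step is to show that the FDC problem splits at a bridge into two least-squares problems. The characterization then yields closed forms for branches with little or no symmetry, a converse to the branch result of [5], and an optimal topology under a degree constraint.

Several ingredients come from earlier work. Our least-squares cost is a discounted, single-source version of the mean-square deviation of Xiao, Boyd and Kim [8], and it is convex for the same reason. The condition that two extremal vectors have equal absolute differences across every edge is the slackness condition of [4, 5], and goes back in matrix scaling to Forsythe and Straus [9]. We also use standard identities for a pair of projections [10], and transplant radial test functions in the manner of Cheng [11].

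Section II fixes the notation. Section III states the results with examples, Section IV proves them, and Section V concludes.

## II. PRELIMINARIES

This section defines the FDC problem, branches, and the cost attached to a branch.

### A. Distributed Consensus

All graphs are finite, simple and connected. Let $\delta_i$ be the unit vector of node $i$, and let $b_e=\delta_i-\delta_j$ for an edge $e=\{i,j\}$. A *weight matrix* of a graph $G$ is

$$W=I-\sum_e w_e\,b_eb_e^T,\qquad w_e\in\mathbf R .$$

Its second largest eigenvalue modulus (SLEM), written $\mu(W)$, is its norm on $\mathbf 1^\perp$. The iteration $x(t+1)=Wx(t)$ converges to the average from every start exactly when $\mu(W)<1$, and we then call $W$ *convergent*. The FDC problem is

$$s^*(G)=\min_W\mu(W).$$

The minimum is attained and is less than one. It is positive unless $G$ is complete. For a single node we put $\mu=0$.

### B. Branches

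A *branch* is a graph $H$ with $h\ge2$ nodes and a root $r$. A *host* is a graph $K$ with $\ell\ge1$ nodes and a root $o$. The network $H\text{–}K$ is their disjoint union together with the bridge $\{r,o\}$. We write

$$\gamma=1/h+1/\ell .$$

A weight matrix $W$ of $H$ is *optimal in* $H\text{–}K$ if some optimal weight matrix of $H\text{–}K$ has the same weights on the edges of $H$. It is *network-independent* if there is $s_0<1$ such that $W$ is optimal in every $H\text{–}K$ with $s^*(H\text{–}K)\ge s_0$. As in [4, 5], the weight of the bridge may depend on the host.

### C. Energy of a Branch

Let $\xi=\delta_r-\mathbf 1/h$. For $0<s<1$ define

$$E_W(s)=\sum_{t\ge0}s^{-2t-2}\,\|W^t\xi\|^2\quad\text{if }\mu(W)\le s,\tag{1}$$

and $E_W(s)=\infty$ otherwise. This is the discounted squared deviation from consensus after a unit impulse at the root. It is nonincreasing and right-continuous in $s$, and finite and continuous for $s>\mu(W)$.

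For a symmetric matrix $M$ and a vector $v$, put $Q(M,v)=\sup_x(2v^Tx-x^TMx)$. This is finite exactly when $M\succeq0$ and $v$ lies in the range of $M$, and it then equals $v^TM^+v$. It is additive over direct sums. Optimizing over scalar multiples of $x$ gives, for $c>0$,

$$M\succeq vv^T/c\iff Q(M,v)\le c.\tag{2}$$

Diagonalizing $W$ on $\mathbf 1^\perp$ shows that, with both matrices restricted to that space,

$$2s\,E_W(s)=Q(sI-W,\xi)+Q(sI+W,\xi).\tag{3}$$

Thus $E_W(s)$ is a supremum of affine functions of the weights, so it is convex and lower semicontinuous in them. It is infinite outside a compact set. Hence

$$E_H(s)=\min_W E_W(s)\in[0,\infty]$$

is well defined. The same definitions apply to a host.

## III. MAIN RESULTS

This section states the results. The proofs are in Section IV.

### A. Decomposition at a Bridge

**Theorem 1.** *Let $G=H\text{–}K$ and $s^*=s^*(G)$.*

*(i) For $0<s<1$, we have $s^*\le s$ if and only if*

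$$E_H(s)+E_K(s)\le\frac{\gamma}{1-s^2}.\tag{4}$$

*(ii) In any optimal weight matrix of $G$, the weights on $H$ can be replaced by those of any minimizer of $W\mapsto E_W(s^*)$. Optimality is retained after readjusting only the bridge.*

*(iii) If $s^*>\max\{s^*(H),s^*(K)\}$, then every $W$ that is optimal in $G$ is such a minimizer.*

So an optimal weighting of any branch can be found from the single number $s^*$. It remains to decide when this number is also unnecessary.

### B. Network-Independent Branches

Call an edge *silent* for a vector $f$ if $f$ has equal values at its two ends. The *clusters* of $f$ are the connected components left after deleting the silent edges. Let $\mathcal Af$ be the vector obtained by averaging $f$ over each cluster. The *cluster-averaging process* of a branch is

$$f_0=\delta_r,\qquad f_{t+1}=\mathcal Af_t .\tag{5}$$

The map $\mathcal A$ is nonlinear in general, and it involves no weights.

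**Theorem 2.** *For a weight matrix $W$ of a branch $H$ with $h$ nodes, the following are equivalent.*

*(a) $W$ is network-independent.*

*(b) $W$ is optimal in $2h-2$ networks $H\text{–}K_j$ whose optimal SLEMs are distinct and satisfy $s^*(H\text{–}K_j)>s^*(K_j)$.*

*(c) $W$ is convergent, and each edge is silent for $W^t\delta_r$ either at all even times $t\ge0$ or at all odd times.*

*(d) $W$ is convergent, and $Wf_t=f_{t+1}$ for $0\le t<4h$.*

*When these conditions hold, $W^t\delta_r=f_t$ for all $t$. Moreover, for every host $K$, the matrix $W$ is optimal in $H\text{–}K$ if and only if $s^*(H\text{–}K)\ge\mu(W)$.*

Condition (d) replaces a statement about infinitely many networks by a finite test on the branch. One runs (5), solves rational linear equations for the weights, and asks whether some solution is convergent. Since convergence is an open condition, a branch that has network-independent weights has rational ones. Condition (b) shows that any other weighting is optimal for at most $2h-3$ values of the SLEM, among networks that are slower than their hosts.

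*Example 1.* Take the path $a,r,b,c$, rooted at $r$. In any network whose optimal SLEM $s$ is close enough to one, optimal weights on its three edges are

$$\frac{2s^2-1}{6s^2-2},\qquad\frac{2s^2}{6s^2-1},\qquad\frac12 .$$

By Theorem 3 below, the dependence on $s$ cannot be removed.

*Example 2.* Let $H$ be the line graph of any tree with at least two edges, rooted at a pendant edge. Put weight $1/d$ on the clique arising from each tree node of degree $d$. These weights are network-independent.

### C. Bipartite Branches and Trees

Let $V_0=\{r\},V_1,\dots,V_m$ be the layers of $H$ by distance from the root, and let $N_k=|V_k|$. Call $W$ *layer-balanced* if, for $0\le k<m$,

$$\sum_{j\in V_{k+1}}W_{ij}=\frac{N_{k+1}}{N_k+N_{k+1}}\ \ (i\in V_k),\qquad \sum_{i\in V_k}W_{ij}=\frac{N_k}{N_k+N_{k+1}}\ \ (j\in V_{k+1}).\tag{6}$$

Call $W$ *standard* if, in addition, all edge weights are nonnegative and those inside a layer are zero.

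The branch has the *normalized matching property* [12] if every $S\subseteq V_k$, $k<m$, has at least $|S|N_{k+1}/N_k$ neighbors in $V_{k+1}$. Following [5], a rooted tree is *complete $n$-ary* if all nodes of $V_{k-1}$ have the same number $n_k$ of children, for each $k$. It is *perfect $n$-ary* if $n_1=\dots=n_m=n$.

**Theorem 3.**

*(i) Every convergent layer-balanced weight matrix is network-independent. If $H$ is bipartite, there are no other network-independent weight matrices.*

*(ii) A standard weight matrix exists if and only if $H$ has the normalized matching property. Every standard weight matrix is convergent, and it is optimal in every network $H\text{–}K$ with*

$$h+\ell\ \ge\ 4h\sum_{k=0}^m\frac1{N_k}.\tag{7}$$

*(iii) A rooted tree has network-independent weights if and only if it is complete $n$-ary. The weights are then unique, and equal $1/(n_k+1)$ between $V_{k-1}$ and $V_k$.*

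Every product of finite chains has the normalized matching property [13]. So part (ii) covers rectangular grids of all dimensions, rooted at a corner. Table 1 lists some solutions of (6).

| Branch | Edge | Weight |
|---|---|---|
| $d$-dimensional hypercube | any | $1/(d+1)$ |
| Distance-regular graph, with $d_k^{\pm}$ neighbors in $V_{k\pm1}$ per node of $V_k$ | $V_k$ to $V_{k+1}$ | $1/(d_k^++d_{k+1}^-)$ |
| Grid $\{0,\dots,p\}^2$ rooted at $(0,0)$ | $(i,j)$ to $(i+1,j)$, $i+j<p$ | $(i+1)/(2i+2j+3)$ |

Table 1. Network-independent weights. The remaining grid weights follow by exchanging coordinates and by a half-turn.

*Example 3 (a size condition is needed).* Let $H$ be a star with $h\ge3$ nodes, rooted at its center, with the weights $1/h$ of Theorem 3. If $K$ is complete and $\ell\le h/3$, these weights are not optimal in $H\text{–}K$. Thus the branch statement of [5] cannot hold for every host, and (7) has the right order for stars.

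*Example 4 (convergence is not automatic).* Take layers of sizes $1,4,4$. Between the last two, join one node $a\in V_1$ to all of $V_2$ and one node $b\in V_2$ to all of $V_1$. Then (6) forces the weight $-1$ on $\{a,b\}$ and $1/2$ on the other six of these edges. Column $a$ of $W$ has norm greater than one, so this bipartite branch has no network-independent weights.

When both sides of the bridge have network-independent weights, the whole problem can often be solved.

**Corollary 1.** *Let $W_1$ and $W_2$ be network-independent for branches $H$ and $K$. Suppose that $\max_i\mu(W_i)<s<1$ and $E_{W_1}(s)+E_{W_2}(s)=\gamma/(1-s^2)$. Then $s^*(H\text{–}K)=s$, attained by $W_1$, $W_2$ and the bridge weight $1/2$. Such an $s$ exists when $K$ is a copy of $H$ and $W_1=W_2$ is standard.*

### D. The Perfect $n$-ary Tree as an Optimal Topology

**Theorem 4.** *Let $H$ have the normalized matching property and $N_0\le N_1\le\dots\le N_m$. Let $H'$ be any branch with $h$ nodes that has at most $N_k$ nodes at distance $k$ from its root, for each $k<m$. Then, for every host satisfying (7),*

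$$s^*(H\text{–}K)\le s^*(H'\text{–}K).$$

*In particular, let $n\ge2$, let $H$ be a perfect $n$-ary tree, and let $\ell\ge7h$. Then $H$ is a fastest branch among all branches with $h$ nodes whose degrees, counting the bridge, are at most $n+1$.*

The competitors may contain cycles and use negative weights. Under these hypotheses, even rewiring the branch as an expander gains nothing.

## IV. PROOFS OF MAIN RESULTS

### A. Proof of Theorem 1

**Lemma 1.** *Let $W_1,W_2$ be weight matrices of $H,K$, and let $0<s<1$. Some bridge weight gives the network an SLEM of at most $s$ if and only if*

$$E_{W_1}(s)+E_{W_2}(s)\le\gamma/(1-s^2).\tag{8}$$

*Proof.* With bridge weight $\beta$, the full matrix is $W=(W_1\oplus W_2)-\beta bb^T$, where $b=\delta_r-\delta_o$. Let $U$ be the space of vectors with sum zero on each of $H$ and $K$, and let $A$ be the restriction of $W_1\oplus W_2$ to $U$. Then

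$$\mathbf 1^\perp=\mathbf Rq\oplus U,\qquad b=\sqrt\gamma\,q+\zeta,$$

where $q=\gamma^{-1/2}(\mathbf 1_H/h-\mathbf 1_K/\ell)$ is a unit vector fixed by $W_1\oplus W_2$, and $\zeta=(\xi_H,-\xi_K)\in U$.

For a vector $\alpha q+u$ with $u\in U$, put $\eta=\sqrt\gamma\,\alpha+\zeta^Tu$. The conditions $W\preceq sI$ and $W\succeq-sI$ on $\mathbf 1^\perp$ become

$$\beta\eta^2+u^T(sI-A)u\ \ge\ \frac{1-s}{\gamma}\,(\eta-\zeta^Tu)^2\quad\text{for all }\eta,u,$$

$$(1+s)\alpha^2+u^T(sI+A)u\ \ge\ \beta\,(\sqrt\gamma\,\alpha+\zeta^Tu)^2\quad\text{for all }\alpha,u.$$

The first forces $\beta>0$. By (2), the two together say that

$$\frac{\gamma}{1+s}+Q(sI+A,\zeta)\ \le\ \frac1\beta\ \le\ \frac{\gamma}{1-s}-Q(sI-A,\zeta).\tag{9}$$

The left side is positive. By (3), the two $Q$ terms sum to $2s(E_{W_1}(s)+E_{W_2}(s))$. So (9) has a solution $\beta$ exactly when (8) holds. ∎

Part (i) follows by minimizing the two energies separately. Part (ii) follows because replacing $W_1$ by a minimizer preserves (8).

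For (iii), let $W_1,W_2$ minimize the energies at $s^*$, and suppose that (8) is strict. Choose $W_i^0$ with $\mu(W_i^0)<s^*$. The matrices $(1-\varepsilon)W_i+\varepsilon W_i^0$ have SLEM below $s^*$. By convexity they satisfy (8) strictly for small $\varepsilon>0$. By continuity they then satisfy it at some $s<s^*$, which contradicts Lemma 1.

Hence (4) is an equality at $s^*$. Any pair satisfying (8) at $s^*$ therefore consists of minimizers. ∎

### B. Proof of Theorem 2

For an edge $e$, write $a_t=b_e^TW^t\delta_r=b_e^TW^t\xi$. For $z>\mu(W)^2$ define, with inverses taken on $\mathbf 1^\perp$,

$$p_e(z)=b_e^T(zI-W^2)^{-1}\xi=\sum_{j\ge0}\frac{a_{2j}}{z^{j+1}},\qquad q_e(z)=b_e^TW(zI-W^2)^{-1}\xi=\sum_{j\ge0}\frac{a_{2j+1}}{z^{j+1}}.$$

For $s>\mu(W)$ we have $E_W(s)=\xi^T(s^2I-W^2)^{-1}\xi$, and differentiation gives

$$\frac{\partial E_W(s)}{\partial w_e}=-2\,p_e(s^2)\,q_e(s^2).\tag{10}$$

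**Lemma 2.** *For any weight matrix $W$ and vector $f$, we have $Wf=\mathcal Af$ if and only if every edge is silent for $f$ or for $Wf$.*

*Proof.* The vector $f-Wf=\sum_ew_e(b_e^Tf)b_e$ has sum zero on every cluster of $f$. So $Wf=\mathcal Af$ exactly when $Wf$ is constant on every cluster, which is the stated condition. ∎

*(a) implies (b).* Let $K$ be a path with $\ell\ge2$ nodes, rooted at an end. Put $s=s^*(H\text{–}K)$, and let $W_2$ carry the weights on $K$ of an optimal weighting. By Lemma 1, $E_{W_2}(s)<\infty$. Thus $\mu(W_2)\le s<1$, so no weight on the path is zero.

A tridiagonal matrix with nonzero off-diagonal entries has no eigenvector vanishing at an end. Hence $\xi_K$ has a nonzero component along every eigenvector in $\mathbf 1^\perp$, and finiteness of (1) gives $\mu(W_2)<s$. Therefore

$$s^*(K)<s^*(H\text{–}K)<1.$$

For $\ell=2j\ge4$, apply Theorem 1 at the middle edge of $K$ and keep only the term $t=0$ of (1). This gives $s^*(K)^2\ge1-1/j$. So the numbers $s^*(H\text{–}K)$ tend to one along these paths, and infinitely many distinct ones exceed $s_0$.

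*(b) implies (c).* Write $s_j=s^*(H\text{–}K_j)$. Lemma 1 gives $\mu(W)\le s_j<1$, so $W$ is convergent. At least $2h-3$ of the $s_j$ exceed $\mu(W)$, and hence exceed $s^*(H)$. At each of them $W$ minimizes the energy, by Theorem 1(iii), so (10) vanishes.

For each edge, one of $p_e,q_e$ therefore has at least $h-1$ zeros. Each of these functions is a polynomial of degree at most $h-2$ divided by the characteristic polynomial of $W^2$ on $\mathbf 1^\perp$. So one of them vanishes identically, and its series coefficients give (c).

*(c) implies (a), with the stated range.* By (c), the gradient (10) vanishes for every $s>\mu(W)$. Convexity gives $E_W(s)\le E_{W'}(s)$ for all $W'$. If $\mu(W)>0$, right-continuity extends this to $s=\mu(W)$. By Theorem 1(ii), $W$ is optimal whenever $s^*(H\text{–}K)\ge\mu(W)$. By Lemma 1, it is not optimal otherwise.

*(c) implies (d).* We have $a_ta_{t+1}=0$ for every edge and every $t$. Lemma 2 and induction give $W^t\delta_r=f_t$ for all $t$.

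*(d) implies (c).* By Lemma 2, $a_ta_{t+1}=0$ for $t<4h$. For $j\ge1$, each of the sequences $a_{2j-1}$ and $a_{2j}$ has the form $\sum_\nu c_\nu\nu^j$, with at most $h-1$ distinct positive numbers $\nu$. By Rolle's theorem, such a sum has at most $h-2$ real zeros unless it vanishes identically. Hence every edge is silent either at all odd times or at all *positive* even times.

In particular $a_ta_{t+1}=0$ for all $t$, so $W^t\delta_r=f_t$ for all $t$. An edge not containing $r$ is also silent at time zero, and so satisfies (c). We finish by showing that all edges at $r$ are silent at odd times.

Let $d$ be the degree of $r$, and let $B$ consist of $r$ and its neighbors. Then $f_1=\mathbf 1_B/(d+1)$, so all edges at $r$ have weight $1/(d+1)$. Since $W$ is symmetric and $f_j$ is an orthogonal projection of $f_{j-1}$,

$$f_{2j-1}(r)=f_{j-1}^Tf_j=\|f_j\|^2=f_{2j}(r)\le f_{2j-2}(r)\qquad(j\ge1).\tag{11}$$

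Row $r$ of $Wf_{2j-1}=f_{2j}$ now gives

$$\sum_{v\sim r}\big(f_{2j-1}(v)-f_{2j-1}(r)\big)=0.\tag{12}$$

It suffices to show that each term is nonnegative. The term is zero if $j=1$, or if $\{r,v\}$ is silent at odd times. So let $j\ge2$, and let $\{r,v\}$ be silent at all positive even times.

Then $f_2(v)=f_2(r)=1/(d+1)$. This means that all neighbors of $v$ lie in $B$, since otherwise the cluster of $v$ at time one would contain a zero and have a smaller average. At time $2j-2$, the nodes $v$ and $r$ agree, and there are two cases.

- If $v$ disagrees with a neighbor $v'$, then $v'$ is also a neighbor of $r$ and disagrees with $r$. So $v$ and $r$ lie in one cluster, and the term is zero.
- Otherwise $v$ keeps its value, and $f_{2j-1}(v)=f_{2j-2}(r)\ge f_{2j-1}(r)$ by (11).

Thus all terms of (12) vanish. ∎

### C. Proof of Theorem 3

Call a vector *radial* if it is constant on each layer, and write $x_k$ for its value on $V_k$. On radial vectors, let $P_i$ ($i=0,1$) be the orthogonal projection that averages over $V_k\cup V_{k+1}$ for every $k\equiv i\pmod 2$ with $0\le k<m$. Unpaired layers are left unchanged. If $W$ is layer-balanced, then (6) gives

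$$W=P_0+P_1-I\quad\text{on radial vectors}.\tag{13}$$

The total weight $c_k$ between $V_k$ and $V_{k+1}$ satisfies $1/c_k=1/N_k+1/N_{k+1}$.

*Part (i).* By (13), $W$ maps the range of each projection into the range of the other. Since $P_1\delta_r=\delta_r$, edges between $V_k$ and $V_{k+1}$ are silent at all times $t\not\equiv k\pmod2$. Edges inside a layer are always silent. So Theorem 2(c) holds if $W$ is convergent.

Conversely, let $H$ be bipartite and $W$ network-independent. By induction in (5), $f_k$ is nonnegative, positive on $V_k$, and zero beyond $V_k$. So edges between $V_k$ and $V_{k+1}$ are not silent at time $k$. By Theorem 2 they are silent at all times of the other parity.

We show by induction on $k$ that every $f_t$ is constant on $V_k$, say with value $f_{t,k}$. This is trivial for $k=0$. Assume it for some $k<m$, and let $v\in V_{k+1}$. If $t\not\equiv k$, then $f_t(v)=f_{t,k}$. If $t\equiv k$, the edges from $v$ to $V_{k+2}$ are silent, and there are no edges inside a layer. Hence

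$$f_{t+1,k}=f_{t+1}(v)=(1-U_v)f_t(v)+U_vf_{t,k},\tag{14}$$

where $U_v$ is the total weight from $v$ to $V_k$.

Taking $t=k$ shows that $U_v=f_{k+1,k}/f_{k,k}=:U$ does not depend on $v$. The cluster of $v$ at time $k$ lies in $V_k\cup V_{k+1}$ and meets both layers, so $0<U<1$. Then (14) shows that $f_t(v)$ does not depend on $v$, which completes the induction.

The update at time $k$ at a node of $V_k$ shows that its total weight to $V_{k+1}$ is $1-U$. Finally $N_k(1-U)=N_{k+1}U$, which is (6).

*Part (ii).* Replace each node of $V_k$ by $N_{k+1}$ copies and each node of $V_{k+1}$ by $N_k$ copies. Hall's theorem then shows that (6) has a nonnegative solution exactly under the normalized matching property. The remaining claims follow from part (i), Theorem 2 and the next lemma.

**Lemma 3.** *Let $W$ be standard. Let $\sigma$ be the largest eigenvalue of the matrix $\hat W$ obtained by deleting row and column $r$. Then $\mu(W)\le\sigma<1$, and (7) implies $s^*(H\text{–}K)>\sigma$.*

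*Proof.* The edges of positive weight form a connected bipartite graph with Laplacian $L=I-W$. Conjugating $L$ by the signs $(-1)^k$ gives a nonnegative irreducible matrix $\tilde L$. The radial vector $\pi_k=1/N_k$ satisfies $\tilde L\pi\le2\pi$, with strict inequality at the root. So $\tilde L$ has spectral radius below two, and $W$ is convergent.

The matrix $\tilde L$ is symmetric and preserves radial vectors, so it commutes with averaging over layers. Its Perron vector is therefore radial. Hence the smallest eigenvalue $\lambda$ of $W$ has a radial eigenvector $\psi$. On radial vectors, $S=P_0-P_1$ satisfies

$$SW=-WS,\qquad S^2+W^2=I.$$

So $S\psi\ne0$ is an eigenvector with eigenvalue $-\lambda<1$. It follows that $\mu(W)$ is the second largest eigenvalue of $W$, which is at most $\sigma$ by interlacing.

The matrix $\hat W$ has a nonnegative eigenvector for $\sigma$. Averaging over layers and extending by zero, we obtain a nonnegative radial unit vector $\phi$ with

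$$\phi(r)=0,\qquad W\phi=\sigma\phi+(1-\sigma)M\delta_r,\qquad M=\mathbf 1^T\phi>0.\tag{15}$$

The coefficient of $\delta_r$ is found by summing entries. Since $1-\sigma=\sum_kc_k(\phi_{k+1}-\phi_k)^2$, the Cauchy–Schwarz inequality gives

$$1\le h\max_k\phi_k^2\le h(1-\sigma)\sum_k1/c_k .$$

Thus $\sigma<1$. Also $\sum_k1/c_k<2\sum_k1/N_k$, so (7) implies $N:=h+\ell>2/(1-\sigma)$.

Extend $u=P_0\phi$ and $v=P_1\phi$ by zero on $K$, and subtract their means to get $\bar u,\bar v$. Every edge of $H\text{–}K$ is silent for one of them. For the bridge, this holds because $v(r)=0$. So $\bar u^TW'\bar v=\bar u^T\bar v$ for every weight matrix $W'$ of the network, and therefore

$$2\bar u^T\bar v\le s^*(H\text{–}K)\,\big(\|\bar u\|^2+\|\bar v\|^2\big).$$

By (13), $P_0P_1+P_1P_0=W^2+W$ and $P_0+P_1=W+I$. Using (15),

$$2\bar u^T\bar v=\sigma+\sigma^2+(1-\sigma)^2M^2-\frac{2M^2}N,\qquad \|\bar u\|^2+\|\bar v\|^2=1+\sigma-\frac{2M^2}N .$$

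The first quantity exceeds $\sigma$ times the second by $(1-\sigma)M^2(1-\sigma-2/N)>0$. Hence $s^*(H\text{–}K)>\sigma$. ∎

*Part (iii).* In a tree, each node of $V_{k+1}$ has one parent. So (6) forces the weight $N_k/(N_k+N_{k+1})$ on each edge between the two layers. It also forces each node of $V_k$ to have $N_{k+1}/N_k$ children. Conversely, these weights are standard on a complete $n$-ary tree. ∎

### D. Proofs of Theorem 4 and Corollary 1

Let $W$ be standard and $\sigma<s<1$. Define the radial vectors

$$x=(W-sI)^{-1}\delta_r,\qquad y=(W+sI)^{-1}\delta_r .$$

The matrix $sI-\hat W$ is positive definite with nonpositive off-diagonal entries, so its inverse is nonnegative. Hence every entry of $x$ is a nonnegative multiple of $x_0$. Since $\mathbf 1^Tx=1/(1-s)$, we get $x\ge0$.

Put $\theta_k=(1-s)\sum_{i\ge k}N_ix_i$, so that $1=\theta_0\ge\dots\ge\theta_{m+1}=0$. Summing $Lx=(1-s)x-\delta_r$ over the layers beyond $V_k$ gives

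$$x_{k+1}-x_k=\theta_{k+1}/c_k .\tag{16}$$

Across an edge from $V_k$ to $V_{k+1}$, the differences of $x$ and $y$ are $-\sum_ts^{-t-1}a_t$ and $\sum_t(-1)^ts^{-t-1}a_t$. Only the terms with $t\equiv k$ contribute, so

$$y_k-y_{k+1}=(-1)^k(x_{k+1}-x_k).\tag{17}$$

Summing $Ly=(1+s)y-\delta_r$ over $V_k$ then gives

$$(1+s)N_ky_k=(-1)^k(\theta_k+\theta_{k+1}).\tag{18}$$

Now let $W'$ be a weight matrix of any branch with $h$ nodes and root $r$. Let $x',y'$ satisfy $\mathbf 1^Tx'=1/(1-s)$ and $|b_e^Tx'|=|b_e^Ty'|$ on every edge. Put

$$F(x',y')=-2x'(r)+(1-s)\|x'\|^2+2y'(r)-(1+s)\|y'\|^2 .$$

Because the edge terms cancel, this equals

$$-2x'(r)+x'^T(W'-sI)x'+2y'(r)-y'^T(W'+sI)y' .$$

The constant part of $x'$ contributes $-1/(h(1-s))$, and that of $y'$ contributes at most $1/(h(1+s))$. Applying (3) to the remaining parts gives

$$2s\Big(E_{W'}(s)-\frac1{h(1-s^2)}\Big)\ge F(x',y').\tag{19}$$

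Equality holds for $W,x,y$, and there both sides equal $y_0-x_0$.

*Proof of Theorem 4.* Since $N_k$ is nondecreasing, (16) shows that $x_k$ is nondecreasing and concave. By (18), $|y_k|$ is nonincreasing. Chebyshev's sum inequality and concavity give

$$\frac1h\sum_kN_kx_k\ge\frac1{m+1}\sum_kx_k\ge\frac{x_0+x_m}2 .\tag{20}$$

On $H'$, give a node at distance $k$ from the root the values $\tilde x=x_{\min(k,m)}$ and $\tilde y=y_{\min(k,m)}$. By (17), these vectors have equal absolute differences on every edge. By the hypothesis on $H'$, their lists of entries arise from those of $x$ and $y$ by changing some indices to $m$. In particular $\|\tilde y\|\le\|y\|$.

Let $\tau$ be the mean of $\tilde x$ minus the mean of $x$. By (20), $\tau\le(x_m-x_0)/2$. Since $x\ge0$, this gives $(x_k-\tau)^2\le(x_m-\tau)^2$ for all $k$, and so $\|\tilde x-\tau\mathbf 1\|\ge\|x-\tau\mathbf 1\|$. Therefore

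$$F(\tilde x-\tau\mathbf 1,\tilde y)\ge F(x-\tau\mathbf 1,y)=F(x,y)+(1-s)h\tau^2\ge F(x,y).$$

By (19), $E_{H'}(s)\ge E_W(s)\ge E_H(s)$ for all $s\in(\sigma,1)$. Theorem 1(i) now gives

$$s^*(H\text{–}K)\le\max\{\sigma,\ s^*(H'\text{–}K)\}.$$

Under (7) the left side exceeds $\sigma$, by Lemma 3, which proves the inequality.

For the last statement, the degree bound allows at most $n^k$ nodes at distance $k$. Also $4h\sum_kn^{-k}<8h$ for $n\ge2$, so $\ell\ge7h$ implies (7). ∎

*Proof of Corollary 1.* As shown in the proof of Theorem 2, both $W_i$ minimize their energies at $s$. So (4) is an equality at $s$. Its left side is nonincreasing in $s$ and its right side is strictly increasing, so $s^*=s$.

In the notation of Lemma 1, let $g_t=\zeta^TA^t\zeta$. Then $g_0=2-\gamma$, and $g_{2j-1}=g_{2j}$ by (11). Hence

$$Q(sI-A,\zeta)=\sum_ts^{-t-1}g_t=s(1+s)\frac{\gamma}{1-s^2}-(2-\gamma)=\frac\gamma{1-s}-2 .$$

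The two bounds in (9) coincide, so $\beta=1/2$.

Finally, let both sides carry the same standard $W$. We need a zero of $y_0-x_0$ for $s\in(\sigma,1)$. Multiplying $(W-sI)x=\delta_r$ by $\phi^T$ and using (15) gives

$$(1-\sigma)Mx_0=(s-\sigma)\,\phi^Tx\le(s-\sigma)/(1-s).$$

Thus $x_0\to0$ as $s\downarrow\sigma$, while $y_0\ge1/2$ by (18). As $s\uparrow1$, the equality case of (19) gives $y_0-x_0\to-\infty$. Continuity gives the required zero. ∎

### E. Verification of Examples 1–3

*Example 1.* Put $z=s^2$ and $\rho=(2z-1)/\big(2(3z-1)(z-1)\big)$. In the node order $a,r,b,c$, the vector

$$u=\Big(\frac\rho z,\ \frac{\rho+1}z,\ \frac\rho{2z-1},\ \frac\rho{2z-1}\Big)$$

satisfies $Wu=(\rho,\rho,\rho,\rho/(2z-1))$ and $(zI-W^2)u=\delta_r$. Each edge is silent for $u$ or for $Wu$. The limiting weights $1/4,2/5,1/2$ are convergent, so $\mu(W)<s$ for $s$ near one. Then (10) vanishes, and Theorem 1(ii) applies.

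*Example 2.* Color the nodes of the tree properly with colors $0$ and $1$. Let $R_i$ average over the tree edges at each node of color $i$. Then $W=R_0+R_1-I$ maps the range of each $R_i$ into that of the other. The vector $\delta_r$ lies in one of these ranges, because $r$ is pendant. This gives the parity condition of Theorem 2(c).

The spectrum of $W$ lies in $[-1,1]$. An eigenvector for $1$ lies in both ranges, so it is constant. An eigenvector for $-1$ would sum to zero at every tree node, and removing leaves one at a time shows that it is zero. So $W$ is convergent.

*Example 3.* Here $\mu(W)=1-1/h=:s$. With weights $1/\ell$ on $K$, the two energies sum to $(2-\gamma)/s^2$. Since $\gamma\ge4/h>2(1-s^2)$, inequality (8) is strict.

A common star weight $w$ slightly above $1/h$ gives SLEM $1-w<s$ and energy $(1-1/h)/(s^2-(1-hw)^2)$. So (8) remains strict, and it persists at a slightly smaller $s$. Thus $s^*(H\text{–}K)<\mu(W)$, and $W$ is not optimal.

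## V. CONCLUSION

For symmetric weights of either sign, the FDC problem splits exactly at a bridge into two least-squares problems that share only the SLEM. A branch can be weighted once for all sufficiently slow networks precisely when a convergent linear iteration reproduces its cluster-averaging process. This explains the weights $1/(n_k+1)$ of [5]: they average a node with its children in one step when the children agree. Among trees, only the complete $n$-ary ones have network-independent weights.

The proofs use a single attaching link and impose no sign constraints. We leave open the corresponding characterizations for subnetworks attached by several links and for the fastest mixing Markov chain.

## REFERENCES

[1] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems and Control Letters*, vol. 53, pp. 65–78, 2004.

[2] S. Boyd, P. Diaconis, J. Sun, and L. Xiao, "Fastest mixing Markov chain on a path," *American Mathematical Monthly*, vol. 113, pp. 70–74, 2006.

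[3] S. Boyd, P. Diaconis, P. A. Parrilo, and L. Xiao, "Fastest mixing Markov chain on graphs with symmetries," *SIAM Journal on Optimization*, vol. 20, pp. 792–819, 2009.

[4] S. Jafarizadeh and A. Jamalipour, "Fastest distributed consensus problem on branches of an arbitrary connected sensor network," arXiv:1004.5094, 2010.

[5] S. Jafarizadeh, "Fastest distributed consensus averaging problem on perfect and complete $n$-ary tree networks," arXiv:1005.2662, 2010.

[6] S. Jafarizadeh, "Fastest distributed consensus on petal networks," arXiv:1009.4971, 2010.

[7] S. Jafarizadeh, "Fastest mixing reversible Markov chain: clique lifted graphs and subgraphs," *IEEE Transactions on Signal and Information Processing over Networks*, vol. 6, 2020.

[8] L. Xiao, S. Boyd, and S.-J. Kim, "Distributed average consensus with least-mean-square deviation," *Journal of Parallel and Distributed Computing*, vol. 67, pp. 33–46, 2007.

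[9] G. E. Forsythe and E. G. Straus, "On best conditioned matrices," *Proceedings of the American Mathematical Society*, vol. 6, pp. 340–345, 1955.

[10] J. Avron, R. Seiler, and B. Simon, "The index of a pair of projections," *Journal of Functional Analysis*, vol. 120, pp. 220–237, 1994.

[11] S.-Y. Cheng, "Eigenvalue comparison theorems and its geometric applications," *Mathematische Zeitschrift*, vol. 143, pp. 289–297, 1975.

[12] R. L. Graham and L. H. Harper, "Some results on matching in bipartite graphs," *SIAM Journal on Applied Mathematics*, vol. 17, pp. 1017–1022, 1969.

[13] L. H. Harper, "The morphology of partially ordered sets," *Journal of Combinatorial Theory, Series A*, vol. 17, pp. 44–58, 1974.
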